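# A ROBUST TRUST REGION METHOD WITH UNIFORMLY SUPERLINEAR CONVERGENCE ON GENERIC FAMILIES OF NONLINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global theory of robust methods for nonlinear programming requires neither regular nor consistent constraints. Their local theory requires nondegeneracy, and its constants deteriorate near degenerate problems. In a parametric family such problems cannot in general be removed by perturbation. This paper treats $C^\infty$ families with $k$ parameters and constraints $x\in X$, $g(x)\in C$, where $X$ and $C$ are closed, convex, and semialgebraic, and $X$ is bounded. For an open and dense set of families, the $\gamma$-stationary points of any member at any one level are shown to lie in $k+1$ balls of radius $O(\gamma^{1/(k+1)})$. The number of balls and the exponent are sharp and do not depend on the dimension. It follows that a trust region method comes within $\varepsilon$ of a local solution of the least-violation problem in $O(\log\log(1/\varepsilon))$ iterations, uniformly over all members of the family and all starting points. No member needs to be feasible or to satisfy a constraint qualification or a second-order condition. The method solves Taylor subproblems globally, with degree $k+2$ if $C$ has interior and degree $(k+2)^2$ in general, and only iterations are counted. For inequality-constrained programs whose data are strongly convex with Lipschitz Hessians, a bound of the same form holds with convex quadratic models and without genericity.

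**Key words.** trust regions, degenerate constraints, infeasibility, parametric programming, superlinear convergence

**AMS(MOS) subject classifications.** 90C30, 90C31, 65K05

## 1. Introduction

Let $X\subset\mathbb R^n$ be compact and convex, let $C\subset\mathbb R^m$ be closed and convex, both nonempty, and consider

$$\mathcal P:\quad\text{minimize } f(x)\quad\text{subject to } x\in X,\ g(x)\in C.$$

Since the constraints may be inconsistent, we follow Burke [5] in passing to

$$\widehat{\mathcal P}:\quad\text{minimize } f(x)\quad\text{subject to } x\in\arg\min\{\varphi(u):u\in X\},$$

where $\varphi(x):=\operatorname{dist}(g(x)|C)$. Write $u\preceq x$ if $\varphi(u)<\varphi(x)$, or if $\varphi(u)=\varphi(x)$ and $f(u)\le f(x)$. A point $x\in X$ is a *local solution* of $\widehat{\mathcal P}$ if $x\preceq u$ for all $u\in X$ near $x$. Such a point is either a local minimizer of $\mathcal P$ or an infeasible local minimizer of $\varphi$.

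The global theory in [5] makes no regularity or feasibility assumption. Its local theory assumes linear independence, strict complementarity, and second-order sufficiency. Our question is whether the speed of a method can also be made robust. The difficulty appears already in the family

$$\text{minimize } x\quad\text{subject to } x^2\le\lambda,\quad x\in[-1,1].\tag{1.1}$$

At $\lambda=0$ there is no Kuhn–Tucker multiplier, and a sequential quadratic programming (SQP) step from $x<0$ with a nonnegative Hessian approximation only halves the error. For small $\lambda>0$ the behavior is much the same until $|x|$ is of order $\sqrt\lambda$. The worst case over the family is thus at least of order $\log(1/\varepsilon)$ iterations. Every nearby family has a member of the same kind, and more parameters force worse degeneracies.

We show that in a generic smooth family the degeneracy is controlled by the number $k$ of parameters alone (Theorem 4.2). From this we deduce that a trust region method reaches accuracy $\varepsilon$ within

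$$I_0+(4k+5)\log_\beta\log_2(1/\varepsilon)\tag{1.2}$$

iterations on *every* member of the family (Theorem 6.1). Here $\beta>1$ is determined by $k$ and the degree of the models, and $I_0$ depends on the family but not on the member or the starting point. Accuracy means distance to an exact local solution of $\widehat{\mathcal P}$.

These results assume that $X$, $C$, and the norm are semialgebraic. This allows equations, inequalities, and second-order cone and semidefinite constraints. The constant $I_0$ is not explicit. The subproblems are polynomial programs that must be solved globally, so (1.2) bounds evaluations of $f$, $g$, and their derivatives, and not arithmetic work. Some hard computation is to be expected, since approximating a local minimizer is NP-hard even for quadratic programs [1]. For strongly convex data the subproblems are convex (Theorem 7.1).

Earlier work falls into three groups.

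The first concerns fast local convergence under weakened hypotheses. Byrd, Curtis, and Nocedal [7] and Burke, Curtis, and Wang [6] treat nondegenerate infeasible stationary points. Stabilized SQP methods [15] dispense with constraint qualifications, but need a multiplier and a second-order condition. Anitescu [2] uses quadratic models of the constraints under the Mangasarian–Fromovitz condition and quadratic growth. Doikov and Nesterov [12] treat Taylor models of uniformly convex functions. These results give no bound that is uniform in (1.1).

The second concerns worst-case complexity. For general smooth data, the known bounds for approximate stationarity are powers of $1/\varepsilon$ [8]. For explicitly given polynomial data, Renegar [21] obtains a uniform $\log\log(1/\varepsilon)$ dependence by algebraic methods.

The third concerns genericity. Spingarn and Rockafellar [22] and Drusvyatskiy, Ioffe, and Lewis [13] show that a single generic problem is nondegenerate. This fails for families; see [16] for recent examples. Jongen, Jonker, and Twilt [17] classify the degeneracies of generic one-parameter families. The closest antecedent of Theorem 4.2 known to us is Nekhoroshev's work [20] on lower estimates for gradients that are stable under perturbation. Our proof uses no classification. It combines polynomial approximation in the manner of Yomdin [23] with Kergin interpolation, which Gass and Stecconi [14] used to handle coalescing critical points of random fields.

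The algorithm is stated in §2. Approximate stationarity is studied in §3 and generic families in §4. The convergence analysis occupies §5. It is applied to parametric programs in §6 and to convex programs in §7.

Our notation is as follows. The Euclidean norm is $|\cdot|$. Distance to $C$ is measured in a given norm $\|\cdot\|$ with dual $\|\cdot\|_*$. We set $B(x,r):=\{u\in X:|u-x|\le r\}$, and $N(x|X)$ is the normal cone to $X$. A problem is identified with the map $h:=(f,g)$. *Smooth* means $C^\infty$ on the whole space, and $\|h\|_{C^L}$ is the maximum over $X$ of the norms of the derivatives of $h$ of order at most $L$. The space of polynomial maps $\mathbb R^n\to\mathbb R^{1+m}$ of degree at most $L$ is $\Pi_L$. It carries the Euclidean norm of the coefficients and Lebesgue measure.

## 2. The model algorithm

Fix a convex function $d:\mathbb R^m\to\mathbb R$, with Lipschitz constant 1 for $\|\cdot\|$, such that $\max\{d,0\}=\operatorname{dist}(\cdot|C)$. We distinguish two cases.

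- In the *solid case*, $d$ takes a negative value. If $C\ne\mathbb R^m$ has interior, the signed distance is such a function. For $C=\mathbb R^m_-$ and the maximum norm it is $d(z)=\max_i z_i$.
- In the *general case*, $C$ is arbitrary and $d=\operatorname{dist}(\cdot|C)$. This case covers equality constraints.

Put $G:=d\circ g$, so that $\varphi=\max\{G,0\}$. Choose a degree $p$ and real numbers $q>1$, $\beta>1$, $a$, and $b$ such that

$$qb\beta<a<p+1,\qquad b=1\ \text{(solid case)},\qquad b>q\ \text{(general case)}.\tag{2.1}$$

The iterations are grouped into stages $j=0,1,\dots$. Stage $j$ uses the radii and margin

$$\rho_j:=2^{-\beta^j},\qquad \sigma_j:=\rho_j^{\,b},\qquad e_j:=\rho_j^{\,a}.$$

Its feasibility tolerance is $\tau_j:=0$ in the solid case and $\tau_j:=3e_j$ in the general case.

**Initialization.** Choose $x_0\in X$. Set $i:=0$, $j:=0$, and $l:=1$.

**Step 1.** Let $\tilde f$ and $\tilde g$ be the Taylor polynomials of degree $p$ at $x_i$, and set $\tilde G:=d\circ\tilde g$. If $G(x_i)\le\tau_j$, go to Step 3.

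**Step 2 (restoration).** Let $\hat x$ minimize $\tilde G$ over $B(x_i,\sigma_j)$. Accept $\hat x$ if $G(\hat x)\le G(x_i)-e_j$. Go to Step 4.

**Step 3 (optimization).** Let $\hat x$ minimize $\tilde f$ over

$$\Big\{u\in B(x_i,\rho_j):\ \tilde G(u)\le\tau_j-\frac{l}{l+1}\,e_j\Big\}.$$

Accept $\hat x$ if this set is nonempty, $G(\hat x)\le\tau_j$, and $f(\hat x)\le f(x_i)-e_j$. Set $l:=l+1$.

**Step 4.** If a point was accepted, set $x_{i+1}:=\hat x$. Otherwise set $x_{i+1}:=x_i$, $j:=j+1$, and $l:=1$. Increase $i$ by one and return to Step 1.

*Remarks.* (1) Within a stage, all restoration iterations precede all optimization iterations. The stage ends at the first rejection.

(2) The method uses no multipliers, penalty parameters, or Lipschitz constants. The use of separate radii for feasibility and optimality is taken from [5].

(3) The factor $l/(l+1)$ tightens the constraint as a stage proceeds. Without it, small changes in the model error, magnified by large multipliers, could produce a long run of accepted steps.

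## 3. Stationarity conditions for $\widehat{\mathcal P}$

A *level* is a pair $(t,\nu)$ of one of two types: $(t,0)$ with $t\in\mathbb R$, or $(\infty,\nu)$ with $\nu\ge0$. Each type has one free number, $t$ or $\nu$, which we denote by $s$. For $z=(z^0,z^1)\in\mathbb R\times\mathbb R^m$ put

$$\Theta_t(z):=\max\{z^0-t,\ d(z^1)\},\qquad H_t:=\Theta_t\circ h.$$

Thus $H_t=\max\{f-t,G\}$ is the classical improvement function, and $H_\infty=G$. Every $y=(y^0,y^1)\in\partial\Theta_t(z)$ has the form

$$y=(\theta,(1-\theta)y'),\quad 0\le\theta\le1,\quad y'\in\partial d(z^1),\quad\text{with } d(z^1)=\Theta_t(z)\text{ if }\theta<1.\tag{3.1}$$

We call $x\in X$ *$\gamma$-stationary at the level* $(t,\nu)$ if there are $z$, $y\in\partial\Theta_t(z)$, and $w\in N(x|X)$ with

$$|z-h(x)|\le\gamma,\qquad|\Theta_t(z)-\nu|\le\gamma,\qquad|h'(x)^Ty+w|\le\gamma.\tag{3.2}$$

In the general case we also require $y^0+\|y^1\|_*=1$. This normalization is automatic when $\Theta_t(z)>0$. For $\gamma=0$, the vector $y$ is a nonzero normal to $\{\Theta_t\le\nu\}$ at $h(x)$. One then recovers the Kuhn–Tucker, Fritz John, and nonfeasible stationary points of [5, §3].

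LEMMA 3.1. *The vectors $y$ in* (3.2) *are uniformly bounded. For each $R$ there is $\kappa>0$ such that $|y|\ge\kappa$ whenever $|z|\le R$ and $\gamma\le\kappa$.*

*Proof.* Boundedness follows from (3.1). In the general case the lower bound follows from the normalization. In the solid case choose $\bar z$ with $d(\bar z)=-2\kappa_0<0$. If $\gamma\le\kappa_0$ and $\theta<1$, then $d(z^1)\ge-\kappa_0$, so $\langle y',z^1-\bar z\rangle\ge\kappa_0$. Hence $|y'|\ge\kappa_0/(R+|\bar z|)$, and (3.1) gives the result. □

The next lemma describes how (3.2) varies with the data. A dot denotes differentiation with respect to a real variable.

LEMMA 3.2. *Let $T\in\Pi_L$, $x\in X$, $z$, and a level of fixed type depend on a variable in an open interval. Put $u:=z-T(x)$ and $v:=\Theta_t(z)-\nu$. Consider a value of the variable at which $T,x,z,s,v$ are differentiable, and let $y\in\partial\Theta_t(z)$ and $w\in N(x|X)$ there. Then*

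$$\langle y,\dot T(x)\rangle-c\,\dot s=\dot v-\langle y,\dot u\rangle-\langle T'(x)^Ty+w,\dot x\rangle,\tag{3.3}$$

*where $c=y^0$ for the first type of level and $c=1$ for the second.*

*Proof.* The function $(z,s)\mapsto\Theta_t(z)-\nu$ is convex and has the subgradient $(y,-c)$. With $y$ and $c$ held fixed, $v-\langle y,z\rangle+cs$ therefore has a minimum at the given value. Hence $\dot v=\langle y,\dot z\rangle-c\dot s$. Likewise $\langle w,x\rangle$ has a maximum there, so $\langle w,\dot x\rangle=0$. Now substitute $\dot z=\dot u+\dot T(x)+T'(x)\dot x$. □

The following condition replaces the usual regularity hypotheses.

DEFINITION 3.3. Let $k\ge0$ be an integer and let $\omega>0$. A problem is *$(k,\omega)$-clustered* if, for every $r>0$, no $k+2$ points at mutual distances at least $r$ are $\omega r^{k+1}$-stationary at a common level. The class $\mathcal O_k$ consists of the smooth $h$ for which there is $\omega>0$ such that every smooth $\hat h$ with $\|\hat h-h\|_{C^{2k+3}}\le\omega$ is $(k,\omega)$-clustered.

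The class $\mathcal O_k$ is open. In a $(k,\omega)$-clustered problem, the $\gamma$-stationary points at any one level lie in $k+1$ balls of radius $(\gamma/\omega)^{1/(k+1)}$. To see this, take a maximal separated subset as the centers.

The algorithm produces information about function values, so we need a counterpart of (3.2) in those terms. Call $x\in X$ *$(r,\delta)$-flat at the level* $(t,\nu)$ if

$$H_t(x)\le\nu+\delta\qquad\text{and}\qquad H_t\ge\nu-\delta\ \text{ on } B(x,r).$$

In the general case we also require $H_t>0$ on $B(x,r)$.

LEMMA 3.4. *Let $h$ be smooth, $0<r\le1$, and $\delta>0$.*

(1) *Within $r/4$ of an $(r,\delta)$-flat point there is a point that is $(8\delta/r)$-stationary at the same level.*

(2) *Suppose that $h$ is $(k,\omega)$-clustered and $\delta\le2^{-k-4}\omega r^{k+2}$. Then among any $k+2$ points that are $(r,\delta)$-flat at a common level, two are at distance at most $r$.*

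(3) *Every local solution of $\widehat{\mathcal P}$ is $0$-stationary at some level.*

*Proof.* (1) Let $x$ be the flat point, let $\gamma=8\delta/r$, and let $x'$ minimize $H_t(u)+\gamma|u-x|$ over $B(x,r)$. Then $|x'-x|\le2\delta/\gamma=r/4$ and $|H_t(x')-\nu|\le\delta\le\gamma$. In particular, $x'$ is a local minimizer over $X$. The chain rule for a finite convex function composed with a smooth map [9] gives (3.2) with $z=h(x')$.

(2) Otherwise (1) gives $k+2$ points at mutual distances at least $r/2$ that are $\omega(r/2)^{k+1}$-stationary at a common level.

(3) Let $x$ be a local solution. If $\varphi(x)>0$, then $x$ locally minimizes $G$ and the chain rule applies. If $\varphi(x)=0$, then $x$ is $(r,r^2)$-flat at the level $(f(x)-r^2,0)$ for all small $r$. Apply (1) and let $r\to0$, using the boundedness of $y$ and the closedness of the graphs of $\partial\Theta_0$ and $N(\cdot|X)$. □

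We use the following standard facts about semialgebraic sets [4], [11].

(S1) Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Semialgebraic multifunctions have semialgebraic selections. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals.

(S2) A semialgebraic function is $C^1$ on an open subset of its domain whose complement in the domain has measure zero. In a semialgebraic family of functions of one variable, the number of points and intervals needed to split a function into monotone pieces is uniformly bounded.

(S3) A semialgebraic function of $\rho$ that is $O(\rho^i)$ as $\rho\downarrow0$ has derivative $O(\rho^{i-1})$.

PROPOSITION 3.5. *Let $X$, $d$, and $\|\cdot\|$ be semialgebraic. A smooth $(k,\omega)$-clustered problem has finitely many $0$-stationary points, and hence finitely many local solutions.*

*Proof.* Otherwise, $0$-stationary points with levels of one type accumulate at some $\bar x$. Put $\ell:=k+2$, and let $T$ be the Taylor polynomial of $h$ at $\bar x$ of degree $2\ell+2$. Those of the points that are close to $\bar x$ are $|x-\bar x|^{2\ell+1}$-stationary for $T$.

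By (S1), for every small $\rho>0$ there is then a point $x(\rho)$ with $|x(\rho)-\bar x|=\rho$ that is $\rho^{2\ell+1}$-stationary for $T$ at a level of this type. We may take $x,z,y,w,s$ to be semialgebraic in $\rho$. By (S3) and (3.3) with $\dot T=0$, we have $c\dot s=O(\rho^{2\ell})$. One of the following holds for all small $\rho$.

(i) $c\ge\rho^\ell$. Then $\dot s=O(\rho^\ell)$, so $s=\bar s+O(\rho^{\ell+1})$ for some $\bar s$. Thus $x(\rho)$ is $O(\rho^\ell)$-stationary for $h$ at the level determined by $\bar s$. For levels of the first type, one adds $\bar s-s$ to $z^0$ to see this.

(ii) $c<\rho^\ell$. Then the level is of the first type and $\theta=c$ in (3.1). Replacing $y$ by $(0,y')$ shows that $x(\rho)$ is $O(\rho^\ell)$-stationary for $h$ at the level $(\infty,0)$.

In either case the points $x(i\rho/\ell)$, $i=1,\dots,\ell$, are at mutual distances at least $\rho/\ell$ and are $O(\rho^{k+2})$-stationary at a common level. For small $\rho$ this contradicts Definition 3.3. The last assertion follows from Lemma 3.4(3). □

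## 4. Generic families

In this section $X$, $d$, and $\|\cdot\|$ are semialgebraic. A *$k$-parameter family* is a map $h_\lambda(x)$ that is smooth in $(x,\lambda)$, with $\lambda$ restricted to $\Lambda:=[-1,1]^k$. Two tools are needed.

LEMMA 4.1. *Let $Q$ be a cube, and let $u_\zeta:E_\zeta\to\mathbb R$, $E_\zeta\subset Q$, be a semialgebraic family of functions indexed by $\zeta$. There is a constant $K$, independent of $\zeta$, such that*

$$\int_{E_\zeta}|\nabla u_\zeta|\le K\sup_{E_\zeta}|u_\zeta|.$$

*Proof.* By (S2), $u_\zeta$ has a bounded number of monotone pieces on each line parallel to an axis. The integral of the absolute value of the derivative over one piece is at most $2\sup|u_\zeta|$. Apply Fubini's theorem to each partial derivative. □

The second tool is Kergin interpolation [18], [19]. Given nodes $\xi_0,\dots,\xi_L$, not necessarily distinct, put

$$\mathcal Ih(x):=\sum_{i=0}^L\int_{\Delta_i}h^{(i)}\Big(\sum_{j\le i}\theta_j\xi_j\Big)[x-\xi_0,\dots,x-\xi_{i-1}]\,d\theta,\tag{4.1}$$

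where $\Delta_i$ is the simplex of convex weights, with total mass $1/i!$. The operator $\mathcal I$ is a linear projection onto $\Pi_L$. The polynomial $\mathcal Ih$ agrees with $h$ at each node, and its derivative agrees with $h'$ at each repeated node. Formula (4.1) shows that $\mathcal Ih$ depends smoothly on the nodes. It also shows that $|\mathcal Ih|\le K\|h\|_{C^L}$, uniformly for nodes in $X$.

THEOREM 4.2. *Let $h_\lambda$ be a $k$-parameter family. For almost every $\pi\in\Pi_{k+1}$,*

$$h_\lambda+\pi\in\mathcal O_k\qquad\text{for all }\lambda\in\Lambda.$$

*Proof.* Fix a cube $Q\subset\Pi_{k+1}$, and let $Z$ be the set of $\pi\in Q$ for which the conclusion fails. It suffices to show that $Z$ is null. Below, $K$ denotes constants that are independent of $\omega$ and $r$.

Put $L:=2k+3$. For $\mathbf x=(x_0,\dots,x_{k+1})$, let $\mathcal I_{\mathbf x}$ be the operator (4.1) with each $x_i$ taken twice. Set

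$$\Phi(\lambda,\mathbf x):=\mathcal I_{\mathbf x}h_\lambda\in\Pi_L.$$

The map $\Phi$ is smooth. Differentiate the identity $\Phi(\lambda,\mathbf x)(x_i)=h_\lambda(x_i)$ with respect to $\mathbf x$. Since first derivatives are also interpolated, we obtain

$$(\partial_{\mathbf x}\Phi(\lambda,\mathbf x)\dot{\mathbf x})(x_i)=0\qquad\text{for all }\dot{\mathbf x}\text{ and all }i.\tag{4.2}$$

Let $\mathcal B(\omega,r)$ be the set of $(T,\mathbf x)\in\Pi_L\times X^{k+2}$ such that the $x_i$ are at mutual distances at least $r$ and are $\omega r^{k+1}$-stationary for $T$ at a common level. This set is semialgebraic jointly with $\omega$ and $r$.

*Reduction to a fixed scale.* Let $\pi\in Z$, and choose $\lambda$ with $h_\lambda+\pi\notin\mathcal O_k$. There are $h^j\to h_\lambda+\pi$ in $C^L$, $\omega_j\downarrow0$, $r_j\in(0,\operatorname{diam}X]$, and $\mathbf x^j\to\bar{\mathbf x}$ such that

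$$(\mathcal I_{\mathbf x^j}h^j,\mathbf x^j)\in\mathcal B(\omega_j,r_j).$$

These pairs converge to $\varsigma:=(\Phi(\lambda,\bar{\mathbf x})+\pi,\bar{\mathbf x})$.

Fix $\omega>0$. For large $j$ the pairs also belong to $\mathcal B(\omega,r_j')$, where $r_j':=r_j(\omega_j/\omega)^{1/(k+1)}\to0$. So for each $\eta>0$ the semialgebraic set

$$\{r>0:\operatorname{dist}(\varsigma|\mathcal B(\omega,r))<\eta\}$$

accumulates at $0$. By (S1) it contains all small $r$. Take $\eta$ small and use the Lipschitz continuity of $\Phi$ on $\Lambda\times X^{k+2}$. It follows that, for all small $r$, there are $\mathbf x$ and $P\in\Pi_L$ with

$$|P|\le\omega,\qquad(\Phi(\lambda,\mathbf x)+\pi+P,\ \mathbf x)\in\mathcal B(\omega,r).\tag{4.3}$$

Let $E(\omega,r)$ be the set of $\pi\in Q$ for which (4.3) holds with some $\lambda\in\Lambda$, $\mathbf x$, and $P$. We shall cover $E(\omega,r)$ by a set of measure at most $K\sqrt\omega$, for all small $\omega$ and all $r$. Since $Z\subset\liminf_jE(\omega,1/j)$ for every $\omega$, Fatou's lemma then shows that $Z$ is null.

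*Reduction to polynomial data.* Put $D:=k+n(k+2)$. Cover $\Lambda\times X^{k+2}$ by at most $K\omega^{-1/2}$ cubes of side $\omega^{1/(2D)}$. On each cube let $\tilde\Phi$ be the Taylor polynomial of $\Phi$ of degree $2D+1$ at the center. For small $\omega$, both $\tilde\Phi-\Phi$ and its derivative have norm at most $\omega$ on the cube.

For a given cube and a given type of level, let $\tilde E$ be the set of $\pi\in Q$ for which there are $(\lambda,\mathbf x)$ in the cube and $P$ such that

$$\lambda\in\Lambda,\qquad|P|\le2\omega,\qquad T:=\tilde\Phi(\lambda,\mathbf x)+\pi+P,\qquad(T,\mathbf x)\in\mathcal B(\omega,r),$$

with a level of that type. These sets cover $E(\omega,r)$. It remains to prove

$$\operatorname{vol}\tilde E\le K\omega.\tag{4.4}$$

The sets $\tilde E$ belong to one semialgebraic family, indexed by $\omega$, $r$, the cube, and the coefficients of $\tilde\Phi$. By (S1), we can select $\lambda$, $\mathbf x$, $P$, $s$, and the vectors $z_i,y_i,w_i$ of (3.2) as semialgebraic functions of $\pi$ and these indices. Define $u_i$, $v_i$, and $c_i$ as in Lemma 3.2. Then

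$$|u_i|,\ |v_i|,\ |T'(x_i)^Ty_i+w_i|\le\omega r^{k+1}.\tag{4.5}$$

We may assume that $r\le\operatorname{diam}X$. The polynomials $T$ are uniformly bounded. For small $\omega$, Lemma 3.1 therefore gives $1/K\le|y_i|\le K$.

*Elimination of the parameters.* By (S2), almost every $\pi\in\tilde E$ is an interior point at which all these functions are differentiable. Fix such a $\pi$. For $\mu\in\mathbb R^{k+2}$ consider the linear functional

$$\xi(S):=\sum_{i=0}^{k+1}\mu_i\langle y_i,S(x_i)\rangle,\qquad S\in\Pi_L.$$

The equations

$$\sum_i\mu_ic_i=0,\qquad\xi(\partial\tilde\Phi/\partial\lambda_j)=0\quad(j=1,\dots,k)\tag{4.6}$$

are $k+1$ homogeneous linear equations in $k+2$ unknowns. Choose a solution with $\max_i|\mu_i|=1$, and let $A$ be the norm of the restriction of $\xi$ to $\Pi_{k+1}$. We claim that

$$A\ge r^{k+1}/K,\qquad|\xi(S)|\le KA|S|\quad\text{for all }S\in\Pi_L.\tag{4.7}$$

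For the first inequality, choose $i$ with $|\mu_i|=1$ and put

$$S(x):=y_i\prod_{j\ne i}\frac{\langle x_i-x_j,\,x-x_j\rangle}{|x_i-x_j|}.$$

This polynomial lies in $\Pi_{k+1}$, has norm at most $K$, and vanishes at $x_j$ for $j\ne i$. Hence $|\xi(S)|\ge|y_i|^2r^{k+1}$. For the second inequality, replace $S$ by its Kergin interpolant at the simple nodes $x_0,\dots,x_{k+1}$. This interpolant lies in $\Pi_{k+1}$, has norm at most $K|S|$, and gives the same value of $\xi$.

Choose a unit vector $\dot\pi\in\Pi_{k+1}$ with $\xi(\dot\pi)=A$, and differentiate in this direction. We have

$$\dot T=\partial_\lambda\tilde\Phi\,\dot\lambda+\partial_{\mathbf x}\tilde\Phi\,\dot{\mathbf x}+\dot\pi+\dot P.$$

Multiply (3.3) at $x_i$ by $\mu_i$ and sum over $i$. The terms in $\dot s$ and $\dot\lambda$ vanish by (4.6). By (4.2) and (4.7),

$$|\xi(\partial_{\mathbf x}\tilde\Phi\,\dot{\mathbf x})|=|\xi(\partial_{\mathbf x}(\tilde\Phi-\Phi)\dot{\mathbf x})|\le KA\omega|\dot{\mathbf x}|.$$

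Using (4.5), we obtain

$$A\le KA\big(|\dot P|+\omega|\dot{\mathbf x}|\big)+K\sum_i\big(|\dot u_i|+|\dot v_i|+\omega r^{k+1}|\dot x_i|\big).$$

Divide by $A$ and use (4.7) again. Almost everywhere on $\tilde E$,

$$1\le K\Big(|\nabla P|+\omega|\nabla\mathbf x|+r^{-k-1}\sum_i\big(|\nabla u_i|+|\nabla v_i|\big)\Big),$$

where the derivatives are with respect to $\pi$. Now $|P|\le2\omega$, the point $\mathbf x$ is bounded, and (4.5) holds. By Lemma 4.1, applied to each component, every term on the right has integral at most $K\omega$ over $\tilde E$. This proves (4.4). □

Since $\mathcal O_k$ is open and $\Lambda$ is compact, the $k$-parameter families contained in $\mathcal O_k$ form an open and dense set in the $C^\infty$ topology on $X\times\Lambda$. The numbers in Definition 3.3 cannot be improved for this class.

PROPOSITION 4.3. *Let $n=m=1$, $X=[-1,1]$, $C=\mathbb R_-$, and $d(z)=z$.*

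(1) *There is a nonempty open set of $k$-parameter families, each having a member whose $\gamma$-stationary points at one level contain an interval of length at least a constant times $\gamma^{1/(k+1)}$, for all small $\gamma$.*

(2) *There is a nonempty open set of $k$-parameter families, each having a member with $k+1$ distinct $0$-stationary points at one level.*

*Proof.* Take $g\equiv-1$. For (1), let $f_\lambda(x)=x^{k+2}+\sum_{i=1}^k\lambda_ix^i$. The system $f_\lambda'(x)=\dots=f_\lambda^{(k+1)}(x)=0$ has a nonsingular Jacobian in $(x,\lambda)$ at the origin. Every nearby family therefore has a solution $(\bar x,\bar\lambda)$. For that member, $f'(x)=O(|x-\bar x|^{k+1})$, and the assertion holds at the level $(f(\bar x),0)$.

For (2), let $f_\lambda(x)=\prod_{j=0}^k(x-a_j)^2+\sum_{i=1}^k\lambda_ix^i$ with distinct $a_j\in(-1,1)$. The nondegenerate minimizers near the $a_j$ persist under perturbation. The $k$ equations stating that their values coincide have a nonsingular Jacobian in $\lambda$, by the Vandermonde determinant. So these equations remain solvable. □

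## 5. Convergence

The analysis rests on the following hypothesis. With $q$ as in (2.1), we abbreviate "$(r,r^q)$-flat" to "$r$-flat."

ASSUMPTION 5.1. There are $M>0$, $r_0\in(0,1]$, and an integer $N\ge1$ with the following properties.

(a) On $X$, the maps $f$ and $g$ have Lipschitz constant $M$. Their Taylor polynomials of degree $p$ at $x\in X$ have error at most $M|u-x|^{p+1}$ at $u\in X$. The norm $\|\cdot\|$ is used for $g$.

(b) For $0<r\le r_0$, among any $N+1$ points that are $r$-flat at a common level, two are at distance at most $r$.

By (2.1) there is an index $j_0$, depending only on $M$, $N$, $r_0$, and the parameters of the algorithm, such that for all $j\ge j_0$,

$$2(2N+1)^2M\rho_j^{p+1}\le e_j,\qquad(4N+2)\rho_{j+1}\le\rho_j\le r_0,\qquad3e_j\le\sigma_{j+1}^q,\tag{5.1}$$

and, in the general case,

$$2e_j+(2N+1)M\sigma_{j+1}\le\rho_{j+1}^q.\tag{5.2}$$

Note that (5.1) implies $(4N+2)\sigma_{j+1}\le\sigma_j$ and $3e_{j+1}\le e_j$.

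LEMMA 5.2. *Suppose that Assumption* 5.1 *holds, and consider a stage $j\ge j_0$.*

(1) *A restoration trial point computed at $x$ satisfies $G(\hat x)<G(u)+e_j$ for all $u\in B(x,\sigma_j)$. If it is rejected, then $G>G(x)-2e_j$ on $B(x,\sigma_j)$.*

(2) *If an optimization iteration at $x$ ends in rejection, then every $u\in B(x,\rho_j)$ satisfies $G(u)>\tau_j-2e_j$ or $f(u)>f(x)-2e_j$.*

(3) *Suppose that the first $2N$ restoration iterations of the stage are accepted, and write them as $u_0\to u_1\to\dots\to u_{2N}$. Then these points are not all $\sigma_j$-flat at a common level. The same holds for optimization iterations, with $\rho_j$ in place of $\sigma_j$.*

*Proof.* Drop the subscript $j$. The errors in $\tilde f$ and $\tilde G$ on the trust region are at most $\eta:=M\rho^{p+1}$, and $2\eta\le e/(2N+1)^2$.

(1) We have $G(\hat x)\le G(u)+2\eta$. Rejection means that $G(\hat x)>G(x)-e$.

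(2) If $G(u)\le\tau-2e$, then $u$ is feasible for the subproblem. So $\hat x$ exists, $f(\hat x)\le f(u)+2\eta$, and $G(\hat x)\le\tau-e/2+\eta\le\tau$. Rejection must then be due to $f(\hat x)>f(x)-e$, which gives $f(u)>f(x)-2e$.

(3) Let $0\le i$ and $i+2\le i'\le2N$. We show that $u_{i'}$ lies outside the trust region centered at $u_i$. For restoration iterations this follows from (1), because $G(u_{i'})\le G(u_{i+1})-e$.

For optimization iterations, the point $u_{i'}$ was computed with $l=i'$, so

$$G(u_{i'})\le\tau-\frac{i'}{i'+1}e+\eta.$$

Suppose that $u_{i'}\in B(u_i,\rho)$. The model at $u_i$ then satisfies

$$\tilde G(u_{i'})\le\tau-\frac{i'}{i'+1}e+2\eta\le\tau-\frac{i+1}{i+2}e,$$

because the two fractions differ by at least $(2N+1)^{-2}$. Thus $u_{i'}$ is feasible for the subproblem at $u_i$, and $f(u_{i+1})\le f(u_{i'})+2\eta$. This contradicts $f(u_{i'})\le f(u_{i+1})-e$.

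The $N+1$ points $u_0,u_2,\dots,u_{2N}$ are therefore at mutual distances greater than the radius, and Assumption 5.1(b) applies. □

LEMMA 5.3. *Suppose that Assumption* 5.1 *holds. Let $x\in X$ and $0<r\le r_0$. If all $u\in B(x,2Nr)$ with $u\preceq x$ are $r$-flat at a common level, then $B(x,2Nr)$ contains a local solution of $\widehat{\mathcal P}$.*

*Proof.* For $i=1,\dots,N$, let $u_i$ minimize $f$ among the minimizers of $\varphi$ over $B(x,2ir)$. Then $u_i\preceq x$. If $|u_i-x|<2ir$ for some $i$, then $u_i$ is a local solution. Otherwise $x,u_1,\dots,u_N$ are at mutual distances at least $2r$, contrary to Assumption 5.1(b). □

THEOREM 5.4. *Suppose that Assumption* 5.1 *holds. For every $x_0\in X$, the algorithm of* §2 *generates a sequence converging to a point $x^*$ in the closure of the set of local solutions of $\widehat{\mathcal P}$. For $0<\varepsilon\le1/2$,*

$$|x_i-x^*|\le\varepsilon\qquad\text{whenever}\qquad i\ge I_0+(4N+1)\log_\beta\log_2(1/\varepsilon).\tag{5.3}$$

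*The constant $I_0$ depends only on $M$, $N$, $r_0$, $\operatorname{diam}X$, and the parameters in* (2.1).

*Proof.* In stage $j$, accepted restoration steps reduce $G$ by at least $e_j$. The accepted optimization steps that follow reduce $f$ by at least $e_j$. So the stage has at most $1+2M\operatorname{diam}X/e_j$ iterations.

Let $j\ge j_0$, and let $\bar x$ be the iterate at which stage $j$ ends. Write $\rho:=\rho_{j+1}$ and $\sigma:=\sigma_{j+1}$. We claim that

$$\begin{gathered}\text{stage } j+1\text{ has at most }4N+1\text{ iterations, and}\\ B(\bar x,(4N+1)\rho)\text{ contains a local solution.}\end{gathered}\tag{5.4}$$

The rejection at $\bar x$ gives one of two statements, by Lemma 5.2(1), (2) and (5.1).

(R) If it occurred in Step 2, then every $u\in B(\bar x,(4N+1)\sigma)$ with $G(u)\le G(\bar x)$ is $\sigma$-flat at the level $(\infty,G(\bar x))$. In the general case, moreover, $G>e_j\ge\tau_{j+1}$ on $B(\bar x,\sigma_j)$.

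(O) If it occurred in Step 3, put $t:=f(\bar x)-2e_j$. On $B(\bar x,\rho_j)$ we have $H_t>-2e_j$ in the solid case and $H_t>0$ in the general case. Hence every $u\in B(\bar x,(4N+1)\rho)$ with $H_t(u)\le\rho^q$ is $\rho$-flat at the level $(t,0)$.

We prove (5.4) in three cases.

*The solid case.* Here $\sigma=\rho$ and the tolerances vanish. Every later iterate $u$ satisfies $u\preceq\bar x$. This relation implies $G(u)\le G(\bar x)$ under (R), and $H_t(u)\le2e_j\le\rho^q$ under (O). Thus all $u\preceq\bar x$ in $B(\bar x,(4N+1)\rho)$ are $\rho$-flat at a common level. The first $4N$ steps of stage $j+1$ stay in this ball. By Lemma 5.2(3), fewer than $2N$ steps of each kind are accepted. Lemma 5.3 supplies the local solution.

*The general case under* (R). As long as the iterates of stage $j+1$ remain in $B(\bar x,\sigma_j)$, only restoration iterations occur. By (R) and Lemma 5.2(3), fewer than $2N$ of them are accepted, and the stage ends within this ball. Lemma 5.3 applies with $r=\sigma$.

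*The general case under* (O). Here $G(\bar x)\le3e_j\le\sigma^q$. Suppose that stage $j+1$ had at least $2N+2$ restoration iterations, the first ones starting at $u_0,\dots,u_{2N+1}$. For $i\le2N$ we would have $G(u_{i+1})>3e_{j+1}$, and so $G>0$ on $B(u_i,\sigma)$ by Lemma 5.2(1). Also $G(u_i)\le G(\bar x)\le\sigma^q$. The points $u_0,\dots,u_{2N}$ would then be $\sigma$-flat at the level $(\infty,0)$, contrary to Lemma 5.2(3). There are therefore at most $2N+1$ restoration iterations.

Every iterate $u$ in the optimization part of the stage consequently satisfies

$$G(u)\le\tau_{j+1}\le e_j,\qquad f(u)\le f(\bar x)+(2N+1)M\sigma.\tag{5.5}$$

By (5.2), these inequalities imply $H_t(u)\le\rho^q$. The first $2N$ optimization steps stay in $B(\bar x,(4N+1)\rho)$. By (O) and Lemma 5.2(3), they are not all accepted. The stage thus has at most $4N+1$ iterations.

It remains to find a local solution. If $G>0$ on $B(\bar x,(2N+1)\sigma)$, apply Lemma 5.3 at $\bar x$ with $r=\sigma$ and the level $(\infty,0)$. Otherwise this ball contains a feasible point $x'$. Every $u\preceq x'$ satisfies (5.5), so Lemma 5.3 applies at $x'$ with $r=\rho$ and the level $(t,0)$. This completes the proof of (5.4).

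By (5.4) and (5.1), the total length of the steps after stage $j\ge j_0$ is at most

$$(4N+1)\sum_{j'>j}\rho_{j'}\le(4N+1)\rho_j\sum_{i\ge1}(4N+2)^{-i}=\rho_j.$$

Hence the iterates converge, and their limit $x^*$ is a limit of local solutions by (5.4). Finally, $\rho_j\le\varepsilon$ once $j\ge\log_\beta\log_2(1/\varepsilon)$. Use the first bound of the proof for the stages $j\le j_0$ and (5.4) for the others. This gives (5.3). □

## 6. Application to parametric programs

We can now prove the main result. Let the degree $p$ and the number $\beta$ satisfy

$$1<\beta<\frac{p+1}{k+2}\quad\text{(solid case)},\qquad1<\beta<\frac{p+1}{(k+2)^2}\quad\text{(general case)}.$$

This is possible with $p=k+2$ and $p=(k+2)^2$, respectively. The remaining parameters can then be chosen to satisfy (2.1) with $q>k+2$, and we fix such a choice.

THEOREM 6.1. *Let $X$, $d$, and $\|\cdot\|$ be semialgebraic, and let $h_\lambda$ be a $k$-parameter family. For almost every $\pi\in\Pi_{k+1}$ there are $\omega>0$ and $I_0$ with the following property. Let $\lambda\in\Lambda$ and $x_0\in X$ be arbitrary, and let $h$ be any smooth problem with*

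$$\|h-(h_\lambda+\pi)\|_{C^L}\le\omega,\qquad L:=\max\{2k+3,\ p+1\}.\tag{6.1}$$

*Then the algorithm of* §2, *applied to $h$, converges to a local solution $x^*$ of $\widehat{\mathcal P}$. For $0<\varepsilon\le1/2$,*

$$|x_i-x^*|\le\varepsilon\qquad\text{whenever}\qquad i\ge I_0+(4k+5)\log_\beta\log_2(1/\varepsilon).$$

*The same conclusion holds with $\pi=0$ for every family in the open and dense set of $k$-parameter families contained in $\mathcal O_k$.*

*Proof.* By Theorem 4.2 we may assume that $h_\lambda+\pi\in\mathcal O_k$ for all $\lambda\in\Lambda$. Let $\omega_\lambda$ be the constants of Definition 3.3. Finitely many of the open $C^{2k+3}$ balls with centers $h_\lambda+\pi$ and radii $\omega_\lambda/2$ cover the family. Let $\omega$ be the least of these radii. Then every $h$ satisfying (6.1) is $(k,\omega)$-clustered.

These problems satisfy Assumption 5.1(a) with a common $M$. Since $q>k+2$, there is $r_0\le1$ such that $r^q\le2^{-k-4}\omega r^{k+2}$ for $r\le r_0$. Lemma 3.4(2) then gives Assumption 5.1(b) with $N=k+1$, and Theorem 5.4 applies. By Proposition 3.5 the set of local solutions is finite, so it contains $x^*$. □

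The clustering property also yields a stability theorem for global solutions that needs no constraint qualification.

COROLLARY 6.2. *In the solid case, let $h$ be smooth and $(k,\omega)$-clustered. Let $\delta>0$ be so small that*

$$r:=(2^{k+5}\delta/\omega)^{1/(k+2)}\le1.$$

*There are $k+1$ balls of radius $r$ whose union contains the global solutions of $\widehat{\mathcal P}$ for all continuous data $(\hat f,\hat g)$ with $|\hat f-f|\le\delta$ and $\|\hat g-g\|\le\delta$ on $X$.*

*Proof.* Let $u$ be such a solution. Suppose first that $G\ge-\delta$ on $X$, and put $\nu:=\min_X\varphi$. Then $G\ge\nu-\delta$ on $X$ and $G(u)\le\nu+2\delta$.

Otherwise put $t:=\min\{f(x):x\in X,\ G(x)\le-\delta\}$. Then $H_t\ge-\delta$ on $X$. A point attaining $t$ is feasible for $\hat g$, so $G(u)\le\delta$ and $f(u)\le t+2\delta$.

In either case $u$ is $(r,2\delta)$-flat at a level that does not depend on $(\hat f,\hat g)$. Apply Lemma 3.4(2). □

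*Remarks.* (1) One perturbation $\pi$, as small as desired and independent of $\lambda$, serves for the whole family. The algorithm is not told the family, and its bound is uniform over the infinite-dimensional neighborhood (6.1).

(2) The exponent $1/(k+2)$ in Corollary 6.2 does not involve $n$ or $m$. By comparison, general bounds on Łojasiewicz exponents of polynomials deteriorate exponentially with $n$ [10].

(3) The theorem makes no assertion about an unperturbed family that is not contained in $\mathcal O_k$. We also do not know whether the degree $(k+2)^2$ in the general case can be lowered to $k+2$.

## 7. Application to convex programs

Assumption 5.1 can be checked directly for strongly convex data. Let $C=\mathbb R^m_-$, use the maximum norm, and take $d(z)=\max_iz_i$. No semialgebraicity is needed here. Take $p=2$ and $1<\beta<3/2$, and choose $q>2$ and $a$ according to (2.1).

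THEOREM 7.1. *Suppose that, on $X$, each of $f,g_1,\dots,g_m$ has gradient of norm at most $M$ and an $M$-Lipschitz Hessian with eigenvalues at least $\mu>0$. Then the subproblems in Steps* 2 *and* 3 *are convex quadratically constrained programs over $X$. For every $x_0\in X$, the iterates converge to the unique solution $x^*$ of $\widehat{\mathcal P}$. For $0<\varepsilon\le1/2$,*

$$|x_i-x^*|\le\varepsilon\qquad\text{whenever}\qquad i\ge I_0+5\log_\beta\log_2(1/\varepsilon),$$

*where $I_0$ depends only on $\mu$, $M$, $\operatorname{diam}X$, and the parameters in* (2.1).

*Proof.* The models are convex quadratics, and Assumption 5.1(a) holds. Each $H_t$ is strongly convex with modulus $\mu$.

Suppose that $x$ and $x'$ are $r$-flat at the level $(t,\nu)$ and that $\ell:=|x-x'|>r$. Put $\theta:=r/(2\ell)<1/2$ and $u:=x+\theta(x'-x)$. Then $u\in B(x,r)$, so

$$\nu-r^q\le H_t(u)\le\nu+r^q-\frac\mu2\theta(1-\theta)\ell^2\le\nu+r^q-\frac{\mu r^2}8.$$

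This is impossible when $r^{q-2}<\mu/16$. Assumption 5.1(b) therefore holds with $N=1$ and an $r_0$ that depends only on $\mu$ and $q$.

Since $\varphi$ is convex and $f$ is strongly convex, $\widehat{\mathcal P}$ has exactly one local solution. Theorem 5.4 completes the proof. □

This bound does not depend on $n$, $m$, the existence or size of multipliers, or the distance to the boundary between feasible and infeasible problems. A term of order $\log\log(1/\varepsilon)$ is necessary for dimension-free deterministic second-order methods even without constraints [3].
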